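# When Bounded Graph Neural Networks Suffice for First-Order Classifiers: A Dichotomy for Equational Classes of Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded graph neural networks (GNNs) count messages only up to a fixed threshold, and they correspond to fragments of the two-variable logic with counting, C². Cuenca Grau, Feng, and Wałęga asked for which families of GNNs every first-order classifier in the family is expressible by a bounded GNN. We answer this question for all families whose neighbour aggregation, non-neighbour aggregation, and readout range over classes of functions defined by identities between multisets. These include the set-based, $k$-bounded, proportional, modular, and unrestricted functions. We work in the original setting of finite undirected graphs with Boolean labels and arbitrary combination functions. Bounded GNNs suffice exactly when both aggregations are bounded, or the readout is invariant under $r$-fold replication for some $r\geq 2$ satisfying an explicit congruence. In every other case, four layers express one fixed first-order classifier outside C². We prove a second dichotomy for bounded GNNs with readout extended by a single incremental, proportional, or semilinear aggregation function, such as exclusive or, mean, or majority vote.

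## 1 Introduction

A graph neural network (Gilmer et al. 2017) processes graphs of any size by repeatedly summarising multisets of node states. A layer may summarise the neighbours of a node, its non-neighbours, or the whole graph. The functions used for these summaries largely determine what the network can express.

Early work compared GNNs with the Weisfeiler–Leman test (Morris et al. 2019; Xu et al. 2019). Later work compares the node classifiers they compute with logical formulas; see Kuusisto and Lutz (2026) for a survey. Sum aggregation leads outside first-order logic (FO) (Benedikt et al. 2024). Nevertheless, Barceló et al. (2020), using a theorem of Otto (2019), showed that every FO classifier computed by an aggregate-combine (AC) GNN is definable in graded modal logic.

Cuenca Grau, Feng, and Wałęga (2026) introduced *bounded* GNNs. They gave exact logics for the bounded AC architecture, for its extension with a readout (ACR), and for a new extension that aggregates over non-neighbours (AC+). In their terms, the result of Barceló et al. says that unbounded aggregation gives AC networks no additional FO classifiers. They asked which other families of GNNs behave in this way. We say that such a family *collapses*.

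Several cases are known. Hauke and Wałęga (2026) showed that unrestricted ACR networks do not collapse, because they recognise encodings of linear orders. Funk and Kojelis (2026) obtained this using only sums. They also proved collapse for ACR networks with bounded aggregation and arbitrary readout. Over directed graphs, collapse is known for local mean aggregation (Schönherr and Lutz 2026) and for message passing with global attention (Ahvonen et al. 2026). Each of these results concerns a particular architecture, and to our knowledge no general criterion has been given.

**Contributions.** We observe that the usual restrictions on aggregation are *identities*. For instance, $f$ is $k$-bounded exactly when $f(kX+Y)=f((k+1)X+Y)$ for all multisets $X,Y$, and the mean satisfies $f(X)=f(rX)$. We let each of the three summaries in a layer range over the functions satisfying an arbitrary set of such identities. Our main result, Theorem 6, determines which of the resulting families collapse. Table 1 lists some instances.

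| Neighbour aggregation | ACR, set-based or proportional readout | ACR, 2-bounded or arbitrary readout | $k$-bounded non-neighbour aggregation, any readout | Proportional or arbitrary non-neighbour aggregation, any readout |
|---|---|---|---|---|
| $k$-bounded | yes | yes | yes | no |
| proportional | yes | no | no | no |
| arbitrary | yes | no | no | no |

*Table 1: Does the family collapse? Here $k\geq1$, and proportional functions depend only on relative frequencies.*

The proof has three parts.

- Bounded aggregation over both neighbours and non-neighbours gives no FO classifier outside C², whatever the readout (Theorem 11).
- Arbitrary aggregation gives none either, provided that the three summaries jointly fail to detect some replication of the graph (Theorem 9).
- Every remaining equational family expresses the same FO classifier outside C² (Theorem 15).

We then consider individual functions. Adding one incremental, proportional, or semilinear aggregation function to bounded ACR networks either adds no classifier at all, or adds an FO classifier outside C² (Theorem 16). Some assumption on the function is necessary here (Proposition 17).

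Throughout, graphs are finite and undirected, labels are Boolean, and combination and classification functions are arbitrary. Two technical lemmas are proved in the appendix.

## 2 Graphs and Classifiers

**Graphs.** A graph $G=(V,E,\lambda)$ of dimension $d$ is finite, simple, and undirected, with labelling $\lambda:V\to\{0,1\}^d$. We write $N(v)$ for the neighbours of $v$ and $\overline N(v)=V\setminus(N(v)\cup\{v\})$ for its non-neighbours. A *node classifier* assigns a truth value to each pointed graph $(G,v)$ of a fixed dimension. Classifiers are *equivalent* if they assign the same values.

**GNN Classifiers.** Multisets are finite and may be empty. We write $M+M'$ for their sum and $nM$ for $n$ copies of $M$. The number of elements of $M$ in a set $S$, counted with multiplicity, is $M(S)$.

An *aggregation function* maps multisets of real vectors of a fixed dimension to real vectors of a fixed dimension. It is *$k$-bounded* if its value is unchanged when all multiplicities are capped at $k$. It is *bounded* if this holds for some $k$, and *set-based* if it holds for $k=1$.

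Let $M_N(v)$, $M_{\overline N}(v)$, and $M_V$ be the multisets of current labels on $N(v)$, $\overline N(v)$, and $V$. A *layer* replaces the label $\lambda(v)$ by
$$\mathsf{comb}\big(\lambda(v),\ \mathsf{agg}(M_N(v)),\ \overline{\mathsf{agg}}(M_{\overline N}(v)),\ \mathsf{read}(M_V)\big),$$
where $\mathsf{agg}$, $\overline{\mathsf{agg}}$, and $\mathsf{read}$ are aggregation functions and $\mathsf{comb}$ is any function between vectors. ACR layers omit $\overline{\mathsf{agg}}$, AC+ layers omit $\mathsf{read}$, and AC layers omit both.

A *GNN classifier* consists of finitely many layers and a function from final labels to truth values. It is *bounded* if all its aggregation functions, including readouts, are bounded. We write $\lambda_\ell(v)$ for the label of $v$ after $\ell$ layers.

**Logic Classifiers.** An FO classifier is a formula with one free variable over equality, the edge relation, and $d$ unary predicates. The logic C² allows two variables and the quantifiers $\exists_k$, meaning "at least $k$".

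The modal logic GMLC has Boolean connectives and two kinds of modality. The formula $\Diamond_k\psi$ says that at least $k$ neighbours satisfy $\psi$, and $\exists_k\psi$ says that at least $k$ nodes do. The fragment GML has no $\exists_k$, the fragment GML(E) allows only $\exists_1$ among them, and ML(E) allows only $\Diamond_1$ and $\exists_1$. All these logics are contained in C². The *counting rank* of a formula is the largest index $k$ in it. We use standard facts about Ehrenfeucht–Fraïssé games (Libkin 2004).

**Theorem 1** (Cuenca Grau, Feng, and Wałęga 2026). *Bounded AC, ACR, and AC+ classifiers have the same expressiveness as GML, GMLC, and C², respectively. An ACR classifier with $L$ layers and $k$-bounded functions is equivalent to a GMLC formula of depth at most $L$ and counting rank at most $k$.*

A family of GNNs *collapses* if every FO classifier equivalent to one of its members is equivalent to a C² classifier, or equivalently to a bounded AC+ classifier.

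## 3 Equational GNN Classifiers

**Definition 2.** An *identity* is an expression $\sum_{i=1}^m a_iX_i\approx\sum_{i=1}^m b_iX_i$ with $a_i,b_i\in\mathbb N$. An aggregation function $f$ *satisfies* it if $f(\sum_i a_iM_i)=f(\sum_i b_iM_i)$ for all multisets $M_1,\dots,M_m$ in its domain. An *equational class* consists of all aggregation functions, of all dimensions, that satisfy a given set of identities. An identity *holds* in a class if every member satisfies it. A class is *bounded* if every member is bounded.

**Example 3.** The following classes are equational.

- The class $\mathsf m$ of all functions is given by no identities.
- The class $\mathsf b_k$ of $k$-bounded functions is given by $kX+Y\approx(k+1)X+Y$. We write $\mathsf s$ for $\mathsf b_1$.
- The class $\mathsf p$ of *proportional* functions is given by $X\approx rX$ for all $r\geq1$. It contains the mean, the median, and softmax-weighted averages.
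- The functions that count modulo $a\geq1$ are given by $aX+Y\approx Y$. For $a=2$ they include exclusive or. For $a=1$ they form the class $\mathsf 0$ of constant functions.

**Definition 4.** For equational classes $\mathcal X,\mathcal Y,\mathcal Z$, the family $\mathrm{GNN}(\mathcal X,\mathcal Y,\mathcal Z)$ consists of the classifiers with $\mathsf{agg}\in\mathcal X$, $\overline{\mathsf{agg}}\in\mathcal Y$, and $\mathsf{read}\in\mathcal Z$ in every layer. The *modulus* $\operatorname{mod}(\mathcal X)$ is the least $a\geq1$ such that $aX+Y\approx Y$ holds in $\mathcal X$, and is $0$ if there is no such $a$.

Using the class $\mathsf 0$ amounts to omitting a component, so this definition covers AC, ACR, and AC+ networks. The class $\mathsf 0$ has modulus $1$, and every class containing $\mathsf s$ has modulus $0$. As usual, $0$ divides only $0$, and $\gcd(0,0)=0$.

Write $M\equiv_{\mathcal X}M'$ if all functions in $\mathcal X$ of the appropriate dimension agree on $M$ and $M'$.

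**Lemma 5.** *Let $\mathcal X$ be an equational class.*

1. *For each input dimension, $\mathcal X$ contains a* complete *function: one that agrees on $M$ and $M'$ only if $M\equiv_{\mathcal X}M'$.*
2. *If $M\equiv_{\mathcal X}M'$ and $S_1,\dots,S_m$ are sets of vectors, then $\sum_iM(S_i)X_i\approx\sum_iM'(S_i)X_i$ holds in $\mathcal X$.*
3. *If $nX+bY\approx Y$ holds in $\mathcal X$, then $\operatorname{mod}(\mathcal X)$ divides $n$.*
4. *If $\mathcal X$ is not bounded, then neither $X\approx 0X$ nor any identity $nX+Y\approx(n+1)X+Y$ holds in it.*

*Proof.* (1) There are at most continuum many $\equiv_{\mathcal X}$-classes, so we can map them injectively into $\mathbb R$. The resulting function satisfies the identities of $\mathcal X$.

(2) Fix $f\in\mathcal X$ and multisets $K_1,\dots,K_m$ in its domain. The map $M\mapsto\sum_iM(S_i)K_i$ is additive. Its composition with $f$ therefore belongs to $\mathcal X$, and so agrees on $M$ and $M'$.

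(3) Taking $X$ empty shows that $bY\approx Y$ holds. Hence $nX+Y\approx n(bX)+bY\approx Y$. The numbers $n$ for which $nX+Y\approx Y$ holds are closed under sums and non-negative differences, so they are the multiples of the modulus.

(4) The first identity makes every member constant, and the second makes every member $n$-bounded. ∎

## 4 Overview and Technical Approach

**Theorem 6.** *Let $\mathcal X,\mathcal Y,\mathcal Z$ be equational classes, and let $g=\gcd(\operatorname{mod}(\mathcal X),\operatorname{mod}(\mathcal Y))$. Then $\mathrm{GNN}(\mathcal X,\mathcal Y,\mathcal Z)$ collapses if and only if at least one of the following holds:*

- **(B)** *both $\mathcal X$ and $\mathcal Y$ are bounded;*
- **(R)** *there is $r\geq2$ such that $X\approx rX$ holds in $\mathcal Z$ and $g$ divides $r-1$.*

**Example 7.** For ACR networks we have $g=1$. Such a family collapses exactly when its aggregation is bounded or its readout satisfies $X\approx rX$ for some $r\geq2$.

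If $\mathcal X$ and $\mathcal Y$ both contain the set-based functions, then $g=0$. Collapse is then equivalent to (B), regardless of the readout.

The congruence matters in mixed cases. Let $\mathcal X=\mathsf m$ and let $\mathcal Y$ count modulo $2$. The family collapses for $\mathcal Z=\mathsf p$, by taking $r=3$. It does not collapse if $\mathcal Z$ is given by $X\approx2X$ alone. That class contains the function returning the odd part of $|M|$, so $X\approx rX$ holds in it only for powers of two.

Section 5 proves collapse under (R), by replacing the input with a locally tree-like graph on which the GNN computes the same labels. Section 6 proves collapse under (B). There the readout may see exact cardinalities, so we rebuild the input, with the same cardinalities, from a fixed base and interchangeable pieces.

Section 7 treats the remaining families. If (B) fails, a network can distinguish two nodes whose degrees differ by one. If (R) fails, it can verify that a label is carried by just one node. Together these abilities provide verified node identifiers that C² cannot define.

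Complementing the edge relation exchanges the roles of $\mathcal X$ and $\mathcal Y$, and preserves definability in FO and in C². We use this symmetry twice.

## 5 Readouts Invariant Under Replication

We combine locality with covers of large girth, a method due to Otto (2004). Ahvonen et al. (2026) adapted it to global attention on directed graphs.

**Lemma 8.** *For every FO classifier $\varphi$ there are $\gamma\in\mathbb N$ and $\psi\in\mathrm{GML(E)}$ such that $\varphi$ and $\psi$ agree on every disjoint union of at least $\gamma$ copies of a graph with no cycle of length at most $\gamma$.*

*Proof Sketch.* By Gaifman's theorem, $\varphi$ depends on the ball around the given node and on scattered balls elsewhere. These balls are trees, on which each local formula reduces to GML. A ball that occurs once occurs in every copy. The full proof is in the appendix. ∎

An *$R$-fold cover* of $H$ is a graph with a label-preserving map onto $H$ that has fibres of size $R$ and is bijective on neighbourhoods. We need the following classical construction.

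Let $r\geq2$ and orient the edges of $H=(V,E,\lambda)$. On $V\times\mathbb Z_r^E$, join $(u,z)$ to $(w,z+\mathbf 1_e)$ for every oriented edge $e=(u,w)$. This gives an $r^{|E|}$-fold cover. A cycle in it projects to a closed non-backtracking walk in $H$. That walk is not itself a cycle, since traversing a cycle changes $z$. Hence the girth, if finite, strictly increases. By iterating and taking disjoint copies, we obtain for any $\gamma$ an $r^j$-fold cover of $H$ of the form required in Lemma 8.

**Theorem 9.** *If (R) holds, then $\mathrm{GNN}(\mathcal X,\mathcal Y,\mathcal Z)$ collapses. If moreover $\mathcal Y=\mathsf 0$, then its FO classifiers are definable in GML(E).*

*Proof.* Let $a=\operatorname{mod}(\mathcal X)$ and $\bar a=\operatorname{mod}(\mathcal Y)$. By (R) they are not both $0$, so by symmetry assume $\bar a\geq1$. Every positive power of $r$ also witnesses (R). We may thus assume that $r>2a\bar a$ and $r^2\equiv r\pmod{\bar a}$.

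We first choose $t$ with
$$0\leq t<r,\qquad a\mid t,\qquad \bar a\mid r-1-t,\qquad tr\text{ even}.$$
If $\bar a\mid r-1$, take $t=0$. This covers the cases $a=0$ and $\mathcal Y=\mathsf 0$. Otherwise, since $g\mid r-1$, the Chinese remainder theorem gives $t<a\bar a$ satisfying both divisibility conditions. If $tr$ is odd, then $t$ and $r-1-t$ are odd. In that case $a$ and $\bar a$ are odd, and we use $t+a\bar a$.

Let $\varphi$ be an FO classifier equivalent to a GNN $\mathcal N$ in the family, and take $\gamma,\psi$ from Lemma 8. Given $G$, replace each node by $r$ copies and put a $t$-regular graph on them. Between the copies of distinct nodes $u,w$, put a regular bipartite graph, of degree $t+1$ if $u,w$ are adjacent and of degree $t$ otherwise. Let $G^*$ be an $r^j$-fold cover of the result to which Lemma 8 applies.

Each node of $G$ has $R=r^{j+1}$ copies in $G^*$, and $R\equiv r\pmod{\bar a}$. Among the copies of any node $w$, including $w=u$, a copy of $u$ has
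$$t+[w\in N(u)]\ \text{ neighbours}\qquad\text{and}\qquad R-1-t+[w\in\overline N(u)]\ \text{ non-neighbours},$$
where square brackets denote $0/1$ indicators.

Suppose that all copies carry the labels of their originals before some layer. The three multisets seen by a copy of $u$ are then
$$M_N(u)+tM_V,\qquad M_{\overline N}(u)+(R-1-t)M_V,\qquad RM_V.$$
Now $a\mid t$, $\bar a\mid R-1-t$, and $R$ is a power of $r$. So the layer gives this copy the same label as $u$. By induction, $\mathcal N(G,v)=\mathcal N(G^*,v^*)$ for every copy $v^*$ of $v$. Consequently $\varphi(G,v)=\psi(G^*,v^*)$.

Define a translation $\chi\mapsto\chi^\circ$ from GML(E) to GMLC that fixes propositions, commutes with the connectives and $\exists_1$, and sets
$$(\Diamond_i\chi)^\circ=\bigvee\{\Diamond_{i_1}\chi^\circ\wedge\exists_{i_2}\chi^\circ:\ 0\leq i_1,i_2\leq i,\ \ i_1+ti_2\geq i\}.$$
The neighbour count above gives $\chi(G^*,u^*)=\chi^\circ(G,u)$ by induction on $\chi$. Thus $\varphi$ is equivalent to $\psi^\circ$. If $t=0$, then $\psi^\circ$ is equivalent to $\psi$. ∎

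**Corollary 10.** *Let $\mathcal Z\supseteq\mathsf s$ be an equational class in which $X\approx rX$ holds for some $r\geq2$. The FO classifiers of $\mathrm{GNN}(\mathsf m,\mathsf 0,\mathcal Z)$ are exactly those of GML(E). The FO classifiers of $\mathrm{GNN}(\mathsf p,\mathsf 0,\mathcal Z)$ are exactly those of ML(E).*

*Proof.* These networks evaluate formulas of the respective logics, one subformula per layer. The first converse is Theorem 9.

For the second, let $\psi\in\mathrm{GML(E)}$ be equivalent to the network, and let $c$ be a power of $r$ exceeding its counting rank. Replace each node by $c$ independent copies and each edge by a complete bipartite graph. This multiplies all aggregated multisets by $c$, so it preserves the output. On the new graph, each $\Diamond_i$ with $1\leq i\leq c$ behaves as $\Diamond_1$ does on the original. ∎

## 6 Bounded Aggregation with Arbitrary Readout

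The next theorem extends the collapse proved by Funk and Kojelis (2026) to networks that also aggregate over non-neighbours. Describing graphs by linear constraints on the numbers of nodes of each type is a standard technique for C² (Pratt-Hartmann 2005; Kopczyński and Tan 2015). We will need constraints whose slack C² can itself measure up to any threshold.

**Theorem 11.** *If (B) holds, then $\mathrm{GNN}(\mathcal X,\mathcal Y,\mathcal Z)$ collapses.*

Fix an FO classifier $\varphi$ of quantifier rank $q$, equivalent to a GNN with $L\geq1$ layers whose neighbour and non-neighbour aggregations are $k$-bounded, where $k\geq1$.

**Profiles.** Let $\tau_0(u)=\lambda(u)$. Let $\tau_{\ell+1}(u)$ consist of $\tau_\ell(u)$ and the multisets of $\tau_\ell$-values on $N(u)$ and on $\overline N(u)$, both capped at $k$. We call $\tau_L(u)$ the *profile* of $u$ and $\tau_{L-1}(u)$ its *sort*. There are finitely many profiles, and each is definable in C². The *census* of a graph gives the exact number of nodes with each profile.

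In two graphs with the same census, nodes with equal $\tau_\ell$ have equal $\lambda_\ell$. This follows by induction on $\ell\leq L$, since the readouts receive equal multisets and the other aggregations are $k$-bounded. Therefore

> **(P1)** $\varphi(G,v)$ depends only on the census of $G$ and the profile of $v$.

Suppose we assign a profile to each node of a graph, and label each node as its profile prescribes. The assignment is *correct* if each node has the capped numbers of neighbours and non-neighbours of each assigned sort that its profile records. A correct assignment equals $\tau_L$. Indeed, the counts at level $\ell$ of a profile arise from its top-level counts by merging sorts and capping again. By induction on $\ell$, the assigned value of $\tau_\ell$ is thus the true one.

**Convergent Sequences.** A sequence $(G_n,v_n)$ *converges* if every C² classifier is eventually constant on it. It suffices to show that $\varphi$ is eventually constant on every convergent sequence.

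To see this, enumerate the C² classifiers and suppose that $\varphi$ is equivalent to none. For each $n$ there are then two pointed graphs that agree on the first $n$ classifiers and disagree on $\varphi$. By diagonalisation, pass to a subsequence of these pairs whose first members converge. Interleaving the members gives a convergent sequence on which $\varphi$ takes both values infinitely often.

Fix a convergent sequence. After deleting a prefix, the profile of $v_n$ is constant, and the number of nodes with any given profile is constant or tends to infinity. We call the profile, and its nodes, *rare* or *frequent* accordingly. Let $F$ be the set of frequent profiles, let $x_n\in\mathbb N^F$ be their census in $G_n$, and let $\nu$ be the number of rare nodes. Deleting a further prefix, assume that all entries of every $x_n$ exceed $2k+k\nu$.

A sort is *large* if it is the sort of a frequent profile. Towards a large sort $b$, a node is

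- *low* if it has fewer than $k$ neighbours of sort $b$,
- *high* if it has fewer than $k$ non-neighbours of sort $b$,
- *middle* otherwise.

Exactly one of these applies, and it is determined by the profile.

> **(P2)** If a frequent profile of sort $a$ is low towards $b$, then no frequent profile of sort $b$ is high towards $a$.

Otherwise the two profiles would define disjoint sets $S,T$ of nodes in $G_n$ with $|S||T|\leq k|S|+k|T|$, which fails for large $n$.

**Pieces.** Choose a member $B$ of the sequence as a *base*. A *piece* $P$ is a possibly empty graph on new nodes, each assigned a frequent profile, together with edges from these nodes to $B$. Its census is denoted $x(P)\in\mathbb N^F$. It is *valid* if the assignment on the combined graph $B\oplus P$ is correct, where the nodes of $B$ keep their profiles.

The piece $P\oplus Q$ is the disjoint union of $P$ and $Q$ with additional edges. A node of $P$ is joined to a node of $Q$ exactly when one of them is high towards the sort of the other.

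**Lemma 12.** *If $P$ and $Q$ are valid, then so is $P\oplus Q$.*

*Proof.* Pieces contain only nodes of large sorts, and counts that have reached $k$ cannot decrease. So it suffices to check that, for each large sort, low nodes gain no neighbours and high nodes gain no non-neighbours. For nodes of $B$, this holds for each piece by validity. For nodes of either piece, it holds when the other piece is added, by (P2) and the rule for edges between pieces. ∎

**Lemma 13.** *There are finite sets $\mathcal D$ and $\mathcal P$ of linear forms $\mathbb Z^F\to\mathbb Z$, independent of the base, such that:*

1. *For each $D\in\mathcal D$, the sequence $D(x_n)$ is eventually constant or tends to $+\infty$. For each $\pi\in\mathcal P$, the parity of $\pi(x_n)$ is constant.*
2. *If $h\in\mathbb N^F$ has all entries at least $2k^3$, $D(h)\geq0$ for all $D\in\mathcal D$, and $\pi(h)$ is even for all $\pi\in\mathcal P$, then $h=x(Q)$ for a valid piece $Q$.*

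*Proof Sketch.* Each pair of sorts is treated separately. Up to complementation, the problem reduces to realising bounded degrees within given intervals. This imposes linear inequalities between different sorts and parity conditions within a sort. The slack of each inequality is a sum of C²-definable node contributions with bounded negative part, so it converges. The full proof is in the appendix. ∎

*Proof of Theorem 11.* Let $\mathcal D_0\subseteq\mathcal D$ consist of the forms that are eventually constant on $(x_n)$. Choose $n_0$ from which they are all constant, and put $(B,v)=(G_{n_0},v_{n_0})$. Call a valid piece *admissible* if all forms in $\mathcal D_0$ vanish on its census and all forms in $\mathcal P$ are even on it. By Lemma 12, admissible pieces are closed under $\oplus$.

View a piece as a graph with a unary predicate for each profile and one for the neighbours of each node of $B$. Up to agreement on FO sentences of rank $q$, there are finitely many admissible pieces. Choose an admissible representative of each class, and let $P$ be the $\oplus$-sum of $q$ copies of every representative. For every admissible $Q$,
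$$\varphi(B\oplus P\oplus Q,\,v)=\varphi(B\oplus P,\,v).$$

Indeed, Duplicator wins the $q$-round game as follows. She copies moves in $B$. When Spoiler enters an unused summand, she pairs it with an unused equivalent summand on the other side, and thereafter follows a winning strategy on this pair. There are enough summands for $q$ rounds. Edges to $B$ and between summands are determined by the unary predicates, so they are preserved.

Now let $h_n=x_n-x_{n_0}-x(P)$ for $n\geq n_0$. Its entries tend to infinity. On $h_n$, the forms in $\mathcal D_0$ vanish, the other forms in $\mathcal D$ tend to $+\infty$, and those in $\mathcal P$ are even. By Lemma 13, for large $n$ we have $h_n=x(Q_n)$ with $Q_n$ admissible.

The graph $B\oplus P\oplus Q_n$ has the census of $G_n$, and in it $v$ has the profile of $v_n$. By (P1),
$$\varphi(G_n,v_n)=\varphi(B\oplus P\oplus Q_n,\,v)=\varphi(B\oplus P,\,v),$$
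which does not depend on $n$. ∎

## 7 Beyond Two-Variable Logic

To show that a classifier is outside C², we use the following consequence of Theorem 1. We refer to input labels as *colours*.

**Lemma 14.** *Suppose that for each $n\geq1$ a classifier distinguishes two nodes of the same colour in graphs $G_n$ and $G_n'$. Suppose also that, across both graphs, the numbers of neighbours and non-neighbours of each colour, capped at $n$, depend only on the colour of the node. Then the classifier is not definable in C².*

*Proof.* By induction on layers, an AC+ network with $n$-bounded aggregations gives equal labels to equally coloured nodes of these graphs. By Theorem 1, every C² classifier is equivalent to such a network for some $n$. ∎

The classifier $\mathcal K$ uses eight one-hot colours: four *frame* colours, a *hub* colour, and *leaf* colours $1,2,3$. It accepts $(G,v)$ if the following hold.

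- **(K1)** Every node has one of these colours. The frame colours occur once each, at nodes $z_0,z_1,z_2,z_3$, and $v=z_0$. There are exactly four hubs.
- **(K2)** The frame induces the path $z_0z_1z_2z_3$. Hubs and leaves are adjacent to $z_0$ and to no other frame node. No two hubs are adjacent.
- **(K3)** Every leaf is adjacent to exactly two hubs.
- **(K4)** The three partitions of the hubs into two pairs can be numbered $\Pi_1,\Pi_2,\Pi_3$ so that, for each $c$, exactly one leaf of colour $c$ has a pair of hubs that is not a block of $\Pi_c$. We call this leaf *exceptional*.

Edges between leaves are unrestricted.

The idea of identifying nodes by their degrees also underlies the separation of Hauke and Wałęga (2026). Here the exceptional leaves force degree differences of exactly one, which every unbounded equational class detects.

**Theorem 15.** *The classifier $\mathcal K$ is definable in FO but not in C². If $\mathcal X$ is not bounded and (R) fails, then $\mathcal K$ is equivalent to a four-layer classifier in $\mathrm{GNN}(\mathcal X,\mathcal Y,\mathcal Z)$.*

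*Proof.* Conditions (K1)–(K4) are first-order, since we can quantify over the four hubs.

For the lower bound, let $G_n$ satisfy these conditions, with no edges between leaves and with $n+1$ leaves of colour $c$ on each block of $\Pi_c$. Obtain $G_n'$ by deleting the exceptional leaves. Under any numbering of the partitions, either all or none of the leaves of a given colour in $G_n'$ are exceptional. So $G_n'$ violates (K4). In both graphs, each hub has at least $n$ neighbours and $n$ non-neighbours of each leaf colour, and each leaf has two neighbours and two non-neighbours among the hubs. The remaining capped counts also depend only on colours, so Lemma 14 applies.

For the upper bound, use four layers that apply complete functions from $\mathcal X,\mathcal Y,\mathcal Z$ and concatenate the results with the current label. We establish two properties of these labels. Let $(G,v)$ be accepted by $\mathcal K$, and let $G'$ be any graph.

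**Claim A.** *If $\lambda_{\ell+1}(u)=\lambda_{\ell+1}(u')$ for nodes of any two graphs, and $u$ has exactly one neighbour with a given $\lambda_\ell$-label, then $u'$ has at least one.*

Otherwise $X\approx0X$ holds in $\mathcal X$ by Lemma 5(2), contrary to Lemma 5(4).

**Claim B.** *Let $u$ be the only node of $G$ whose $\lambda_\ell$-label lies in a set $S$. If a node $u'$ of $G'$ satisfies $\lambda_{\ell+1}(u')=\lambda_{\ell+1}(u)$, then $u'$ is the only node of $G'$ whose $\lambda_\ell$-label lies in $S$.*

Let $u'$ have $n$ neighbours and $\bar n$ non-neighbours with labels in $S$. By (K2), $u$ has a neighbour $z$ in the frame. The label $\lambda_\ell(z)$ is unique in $G$ and lies outside $S$. Apply Lemma 5(2) to $S$ and $\{\lambda_\ell(z)\}$. It shows that $nX+bY\approx Y$ holds in $\mathcal X$ for some $b$. By Lemma 5(3), $\operatorname{mod}(\mathcal X)$ divides $n$.

The node $u$ also has a non-neighbour in the frame, so likewise $\operatorname{mod}(\mathcal Y)$ divides $\bar n$. The number of nodes of $G'$ with labels in $S$ is $r=1+n+\bar n$, and hence $g\mid r-1$. Applied to the readout, Lemma 5(2) shows that $X\approx rX$ holds in $\mathcal Z$. Since (R) fails, $r=1$. This proves the claim.

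Call the frame nodes, hubs, and exceptional leaves of $G$ *special*. We show that each has a unique $\lambda_2$-label in $G$.

- Frame nodes have unique colours.
- Any two hubs form a block of some $\Pi_c$. The exceptional leaf of colour $c$ is adjacent to exactly one of them, and every other leaf of colour $c$ to both or neither. So they have $n$ and $n+1$ neighbours of colour $c$, for some $n$. Each has one neighbour with the colour of $z_0$. By Lemma 5(2) and 5(4), their $\lambda_1$-labels differ.
- Given an exceptional leaf, every other leaf of its colour misses one of its hubs. By Claim A, their $\lambda_2$-labels differ.

Now suppose that $\lambda_4(v')=\lambda_4(v)$ for a node $v'$ of $G'$. Apply Claim B to $v$, with $S$ the complement of $\{\lambda_3(u):u\neq v\}$. It shows that every $\lambda_3$-label of $G'$ occurs in $G$. So there is a map $\theta$ from the nodes of $G'$ to those of $G$ that preserves $\lambda_3$ and sends $v'$ to $v$.

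Let $w$ be special. The nodes of $G'$ with label $\lambda_2(w)$ are exactly those in $\theta^{-1}(w)$, and by Claim B there is at most one. There is also at least one: $w$ is connected to $v$ by a path of special nodes, and Claim A applies along this path. Call this node $w'$.

For any node $u'$ of $G'$, both $u'$ and $\theta(u')$ have at most one neighbour with label $\lambda_2(w)$. By Claim A in both directions, $u'$ is adjacent to $w'$ exactly when $\theta(u')$ is adjacent to $w$.

Thus $\theta$ preserves colours, is bijective over the special nodes, and preserves adjacency and non-adjacency to them. Conditions (K1)–(K4) therefore hold in $(G',v')$. Consequently, the network computes $\mathcal K$ if it accepts exactly the labels $\lambda_4(v)$ arising from pointed graphs accepted by $\mathcal K$. ∎

*Proof of Theorem 6.* Theorems 9 and 11 show that (R) and (B) each imply collapse. Suppose both fail. If $\mathcal X$ is unbounded, Theorem 15 applies. If $\mathcal Y$ is unbounded, we can apply it to complement graphs.

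In fact, $\mathcal K$ itself works in the latter case too. Claim B is unchanged, and Claim A holds for non-neighbours. Two hubs differ by one in their numbers of non-neighbours of some leaf colour, and both have $z_1$ as a non-neighbour. Every other leaf of the colour of an exceptional leaf is adjacent to a hub that the exceptional leaf misses. Finally, the special nodes are connected in the complement graph. The proof of Theorem 15 thus goes through with non-neighbours in place of neighbours. ∎

## 8 Individual Aggregation Functions

An equational family may use every function in its classes. We now show that a single function, added to bounded ones, can already destroy collapse.

Let $f$ be a vector-valued function on the multisets over some set of vectors. The family $\mathrm{GNN}_{\mathsf b}[f]$ consists of the ACR classifiers with bounded readouts in which every neighbour aggregation is bounded or has the form $M\mapsto f(\mu(M))$. Here $\mu$ is any partial map from labels to messages, and labels outside its domain are dropped.

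Call $f$ *locally bounded* if, for each finite set $S$, it is bounded on the multisets over $S$. We identify these multisets with $\mathbb N^S$. Besides proportional functions, we consider two other kinds.

- A function is *incremental* if $f(M)=f(M')$ implies $f(M+K)=f(M'+K)$. This covers folding any commutative monoid operation, such as addition, wrap-around addition, or exclusive or.
- A function is *semilinear* if, for each finite $S$, the relation $f(M)=f(M')$ on $\mathbb N^S$ is definable in Presburger arithmetic. This covers majority vote, and sums or means of rational inputs quantised at finitely many rational thresholds.

**Theorem 16.** *Let $f$ be incremental, proportional, or semilinear. If $f$ is locally bounded, then every classifier in $\mathrm{GNN}_{\mathsf b}[f]$ is equivalent to a bounded one. Otherwise $\mathrm{GNN}_{\mathsf b}[f]$ does not collapse.*

*Proof.* Suppose that $f$ is locally bounded. By induction on layers, only finitely many labels occur at each layer over all inputs. So we can cap the input of each use of $f$ at a suitable threshold without changing its value.

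Suppose now that $f$ is not locally bounded. We first find a finite set $S$ and $a,a',b,b'\in\mathbb N^S$ such that $b$ and $b'$ have the same non-empty support $T$, the vectors $a$ and $a'$ agree outside $T$, and
$$f(a+tb)\neq f(a'+tb')\qquad\text{for all }t\in\mathbb N.\tag{$*$}$$
Write $e_s$ for the singleton multiset containing $s$.

- Let $f$ be incremental. If each $s$ had an $n$ with $f(ne_s)=f((n+1)e_s)$, then $f$ would be locally bounded. For an $s$ with no such $n$, take $a=0$ and $a'=b=b'=e_s$.
- Let $f$ be proportional. As it is not set-based, it distinguishes some $M,M'$ with equal support. Take $a=b=M$ and $a'=b'=M'$.
- Let $f$ be semilinear and unbounded on $\mathbb N^S$. For some $s\in S$, coordinate $s$ is unbounded on $\{M:f(M)\neq f(M+e_s)\}$. This set is Presburger-definable, hence a finite union of linear sets (Ginsburg and Spanier 1966). It therefore contains some $a+\mathbb Nb$ with $b_s>0$. Take $a'=a+e_s$ and $b'=b$.

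Choose $m$ larger than all $a_s+a'_s$ and $b_s+b'_s$. We use a hub colour, a centre colour for each $c\in\mathbb Z_3$, and leaf colours $(c,s)\in\mathbb Z_3\times S$. A *$c$-star* has a centre of colour $c$ and $m$ leaves of colour $(c,s)$ for each $s\in T$. Each of these leaves is adjacent to the centre and to one hub.

Let $\mathcal K_f$ accept all nodes of a graph if it has three hubs, which can be numbered by $\mathbb Z_3$ so that the remaining nodes and edges are exactly the following.

1. Each hub has $a_s$ pendant leaves of colour $(c,s)$, for all $c$ and all $s\in S\setminus T$.
2. For each $c$, there is one $c$-star that, for every $s\in T$, attaches $a_s$ leaves of colour $(c,s)$ to hub $c+1$, attaches $a'_s$ to hub $c+2$, and attaches the rest to hub $c$.
3. For each $c$, there is some number $t_c\geq0$ of further $c$-stars, attached in the same way with $b,b'$ in place of $a,a'$.

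This classifier is first-order. If the numbering is supplied by unary predicates, the description is expressible in GMLC.

A network can supply the numbering. In three layers, each hub applies $f$ to the multiset of values $s$ of its neighbours with colours $(c,s)$, once for each $c$. Call the resulting triple its *name*. In an accepted graph, hubs $c+1$ and $c+2$ see $a+t_cb$ and $a'+t_cb'$. By $(*)$, the three names are distinct.

A set-based readout collects the hub names, and each hub computes the position of its name in lexicographic order. Bounded layers then check that there are exactly three hubs, with distinct positions, and that the description holds for one of the six numberings of the positions. This network computes $\mathcal K_f$.

Finally, let $G_n$ be the accepted graph with all $t_c=n+1$. Obtain $G_n'$ by adding two $0$-stars with all their leaves attached to hub $0$. In an accepted graph, all but at most one of the $0$-stars reach all three hubs, so $G_n'$ is rejected. In both graphs, each hub has at least $n$ neighbours and $n$ non-neighbours of each colour $(c,s)$ with $s\in T$. All other capped counts also depend only on colours. By Lemma 14, $\mathcal K_f$ is not definable in C². ∎

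The assumption on $f$ cannot simply be dropped.

**Proposition 17.** *There is a $\{0,1\}$-valued function $f$ that is not locally bounded and for which $\mathrm{GNN}_{\mathsf b}[f]$ collapses.*

*Proof.* We define $t_1<t_2<\cdots$, starting from $t_1=1$. Given $t_i$, consider the classifiers of dimension at most $i$ that are either FO formulas of rank at most $i$, or ACR networks with at most $i$ layers and $(t_i+1)$-bounded functions. By Theorem 1, there are finitely many up to equivalence. Choose $t_{i+1}>t_i+1$ so that any two inequivalent ones of equal dimension differ on a graph with fewer than $t_{i+1}$ nodes.

Let $f(M)=1$ exactly when $|M|$ is some $t_i$. This function is not locally bounded.

Let $\mathcal N\in\mathrm{GNN}_{\mathsf b}[f]$ be equivalent to an FO classifier $\varphi$. Obtain $\mathcal N_i$ by replacing $f$ with the test $|M|\in\{t_1,\dots,t_i\}$, which is $(t_i+1)$-bounded. For large $i$, both $\varphi$ and $\mathcal N_i$ are among the classifiers considered at step $i$. They agree on all graphs with fewer than $t_{i+1}$ nodes, so they are equivalent. ∎

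## 9 Conclusion and Future Work

For GNN families on undirected graphs whose aggregation and readout classes are defined by identities, we have determined exactly when all FO classifiers are expressible by bounded GNNs. Collapse fails precisely when a network can distinguish consecutive degrees and can verify that a label is unique. For bounded ACR networks extended by one incremental, proportional, or semilinear function, collapse survives only if the function adds no expressive power.

Our collapse theorems apply to every subfamily, including networks whose combination functions are feed-forward neural networks. Our separations use the freedom to choose combination functions arbitrarily, and we have not determined which of them persist under continuity. We also leave open the classification over directed graphs, and a criterion for arbitrary individual functions, which would have to account for Proposition 17.

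# Technical Appendix

## Proof Details for Section 5

*Proof of Lemma 8.* By Gaifman's theorem (1982), $\varphi(x)$ is equivalent to a Boolean combination of two kinds of formula:

- local formulas $\chi(x)$, which are evaluated in a ball of fixed radius around $x$;
- sentences asserting that there are $s$ nodes, at pairwise distance above a fixed bound, that all satisfy one local formula $\chi$.

Let $\rho$ bound the radii and $q$ the quantifier ranks of these local formulas. Let $\gamma$ be at least $2\rho+1$ and at least every $s$ that occurs. On the graphs in the lemma, each of the sentences is equivalent to $\exists x\,\chi(x)$, and every ball of radius $\rho$ is a tree. It remains to express each $\chi$ in GML on these graphs.

Write $u\sim_h u'$ if two nodes satisfy the same GML formulas of depth at most $h$ and counting rank at most $q+1$. This relation has finitely many classes, each definable by such a formula. For adjacent $u,p$, let $T_h(u,p)$ be the labelled rooted tree of non-backtracking walks from $u$ that have length at most $h$ and do not first move to $p$.

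We use a standard composition fact, proved by pairing subtrees in the Ehrenfeucht–Fraïssé game. Two rooted trees are equivalent at rank $q$ if their roots have equal labels and, for each rank-$q$ class, their numbers of immediate subtrees in that class agree when capped at $q$.

We claim that $u\sim_hu'$ and $p\sim_hp'$ imply that $T_h(u,p)$ and $T_h(u',p')$ are equivalent at rank $q$. This is clear for $h=0$. For $h>0$, the numbers of neighbours of $u$ and $u'$ in each $\sim_{h-1}$-class agree when capped at $q+1$. After removing $p$ and $p'$, which lie in the same class, they agree when capped at $q$. By induction, neighbours $w\sim_{h-1}w'$ give equivalent subtrees $T_{h-1}(w,u)$ and $T_{h-1}(w',u')$. The composition fact proves the claim.

The same step, with no neighbour removed, shows that $u\sim_\rho u'$ implies that the radius-$\rho$ balls around $u$ and $u'$ are equivalent at rank $q$. So, on the graphs in the lemma, $\chi$ defines a union of $\sim_\rho$-classes and is expressible in GML. ∎

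## Proof Details for Section 6

We first record a fact about degree sequences.

> **(D)** Let $e=0$ or $e\geq2k^3$. Any two sequences over $\{0,\dots,k\}$, each with sum $e$, are the degree sequences of the sides of a simple bipartite graph. If $e$ is even, any one such sequence is the degree sequence of a simple graph.

The case $e=0$ is trivial. Otherwise each sequence has at least $2k^2$ non-zero entries. Order the entries decreasingly.

The Gale–Ryser criterion (Gale 1957; Ryser 1957) requires $\sum_{i\leq j}d_i\leq\sum_i\min(d_i',j)$ for all $j$. For $j\geq k$ the right side is $e$. For $1\leq j<k$ the left side is at most $k^2$ and the right side is at least $2k^2$.

The Erdős–Gallai criterion (1960) requires $\sum_{i\leq j}d_i\leq j(j-1)+\sum_{i>j}\min(d_i,j)$ for all $j$. For $j>k$ the first term on the right suffices. For $1\leq j\leq k$ the left side is at most $k^2$ and the right side is at least $2k^2-k$. This proves (D).

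*Proof of Lemma 13.* Call a frequent node of sort $a$ in $G_n$ *typical* if it is adjacent to every rare node that is high towards $a$, and to no rare node that is low towards $a$. Each rare node disqualifies fewer than $k$ nodes of sort $a$. So at most $k\nu$ frequent nodes of each sort are atypical, and every frequent profile has a typical node in every $G_n$.

Given $h$, create $h_s$ *new* nodes with profile $s$ for each $s\in F$. The nodes of $B$ are *old*. Edges between sorts $a$ and $b$ affect only the counts of these two sorts towards each other, so we treat each pair $\{a,b\}$ separately, allowing $a=b$. The words low, high, and middle now refer to the other sort of the pair.

We always join a new node to all old high nodes of the other sort, and to no old low nodes. This keeps the capped counts of all old nodes correct. It remains to choose the edges to old middle nodes and those among new nodes. If neither sort is large, there is nothing to do.

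**Case 1: one sort, say $a$, is large and the other is not.** Give each new node of sort $a$ the same neighbours of sort $b$ as a typical old node with its profile. All nodes of sort $b$ are old and rare, so this respects the rule and gives the correct counts.

**Case 2: both sorts are large, and one, say $a$, has both a low and a high frequent profile.** By (P2), every frequent profile of sort $b$ is middle, and so $a\neq b$. The rule already gives every new node of sort $b$ at least $k$ old neighbours and $k$ old non-neighbours of sort $a$. Its edges to old middle nodes may be chosen arbitrarily.

Give each new node of sort $a$ the same old neighbours of sort $b$ as a typical old node with its profile. This respects the rule, since all low or high nodes of sort $b$ are rare. Join it to all new nodes of sort $b$ if it is high, and to none otherwise. Its capped counts are then correct.

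**Case 3: both sorts are large and Case 2 does not apply.** By (P2), low and high do not both occur among the frequent profiles of these sorts. We may assume that high does not occur. Otherwise, exchange edges and non-edges between these two sorts throughout the following argument. This exchanges low and high, and preserves typicality and definability in C².

Let $H_b$ be the number of high nodes of sort $b$, which is the same in all $G_n$. Let $m_b=\infty$ if some frequent profile of sort $b$ is middle. Otherwise let $m_b$ be the constant number of middle nodes of sort $b$.

For a frequent profile $s$ of sort $a$, let $d_s\leq k$ be its capped number of neighbours of sort $b$, and put
$$\mathrm{hi}_s=\max(0,\,d_s-H_b),\qquad \mathrm{lo}_s=\max(0,\,\mathrm{hi}_s-m_b).$$
If $s$ is low, a typical node shows that $d_s\geq H_b$. Define the linear forms
$$\mathrm{Lo}_a(h)=\sum_s\mathrm{lo}_sh_s,\qquad \mathrm{Hi}_a(h)=\sum_s\mathrm{hi}_sh_s,$$
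where $s$ ranges over the frequent profiles of sort $a$. Make the same definitions with $a$ and $b$ exchanged.

*Reduction to degree intervals.* It suffices to give each new node with profile $s$ some number $j\in[\mathrm{lo}_s,\mathrm{hi}_s]$ of new neighbours of the other sort. Suppose that $s$ has sort $a$. We then join the node to $\mathrm{hi}_s-j\leq\min(k,m_b)$ old middle nodes of sort $b$, of which there are enough.

Its number of neighbours of sort $b$ becomes $H_b+\mathrm{hi}_s=\max(H_b,d_s)$. This is $d_s$ if $s$ is low, and at least $k$ if $s$ is middle. It also has at least $k$ non-neighbours of sort $b$: the base has more than $2k$ frequent nodes of that sort, none is high, and at most $k$ were chosen.

*Subcase $a=b$.* If $m_a=0$, then $\mathrm{Lo}_a=\mathrm{Hi}_a$, and we put this form into $\mathcal P$.

Let $e$ be $\mathrm{Lo}_a(h)$ rounded up to an even number. If rounding is needed, then $m_a>0$ and some $\mathrm{lo}_s$ is positive, so $\mathrm{lo}_s<\mathrm{hi}_s$. Hence $e\leq\mathrm{Hi}_a(h)$ in all cases. Also $e=0$ or $e\geq2k^3$. Choose degrees in the intervals with sum $e$, and apply (D).

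To verify Statement 1, let $m_a=0$, and let $y_n$ be the number of frequent nodes of sort $a$ in $G_n$. Consider the subgraph induced by sort $a$. A frequent node with profile $s$ has degree $\mathrm{hi}_s+H_a$. The degrees of rare low nodes have a constant sum, and the degrees of high nodes sum to $H_ay_n$ plus a constant. The total degree is therefore $\mathrm{Hi}_a(x_n)+2H_ay_n$ plus a constant. Since it is even, the parity of $\mathrm{Hi}_a(x_n)$ is constant.

*Subcase $a\neq b$.* If $m_b$ is finite, put $\mathrm{Hi}_b-\mathrm{Lo}_a$ into $\mathcal D$. If $m_a$ is finite, put $\mathrm{Hi}_a-\mathrm{Lo}_b$ into $\mathcal D$.

Note that $m_b=\infty$ implies $\mathrm{Lo}_a=0$, and symmetrically. The assumptions on $h$ thus give
$$e:=\max(\mathrm{Lo}_a(h),\mathrm{Lo}_b(h))\ \leq\ \min(\mathrm{Hi}_a(h),\mathrm{Hi}_b(h)).$$
Again $e=0$ or $e\geq2k^3$. Choose degrees in the intervals with sum $e$ on each side, and apply (D).

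It remains to verify Statement 1 for $D=\mathrm{Hi}_b-\mathrm{Lo}_a$, where $m_b$ is finite. All frequent nodes of sort $b$ are then low. For a frequent node $u$ of sort $a$ or $b$ in $G_n$, let $s(u)$ be its profile and let $\delta(u)$ be its number of frequent neighbours of the other sort. Counting the edges between these nodes from both sides gives
$$D(x_n)=\sum_{w\text{ frequent, of sort }b}\big(\mathrm{hi}_{s(w)}-\delta(w)\big)\ +\sum_{u\text{ frequent, of sort }a}\big(\delta(u)-\mathrm{lo}_{s(u)}\big).$$

Every summand is at least $-k$. Moreover, the summands of typical nodes are non-negative:

- A typical $w$ has exactly $d_{s(w)}$ neighbours of sort $a$, including the $H_a$ high nodes, which are rare. So $\delta(w)\leq\mathrm{hi}_{s(w)}$.
- A typical $u$ has at least $d_{s(u)}$ neighbours of sort $b$, of which at most $H_b+m_b$ are rare. So $\delta(u)\geq\mathrm{lo}_{s(u)}$.

The negative summands therefore total at least $-C$, where $C=2k^2\nu$.

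For each integer $j$, the nodes whose summand equals $j$, and those whose summand is at least $j$, are definable in C² by formulas independent of $n$. For a fixed integer $i$, whether $D(x_n)\geq i$ is determined by the total of the negative summands together with the total of the positive summands capped at $|i|+C$. Both are determined by finitely many C² sentences that count nodes in these definable sets.

By convergence, the truth of $D(x_n)\geq i$ is thus eventually constant for every $i$. Since $D(x_n)\geq-C$, the sequence $D(x_n)$ is eventually constant or tends to $+\infty$.

All the forms were defined from the profiles and the numbers of rare nodes, so they do not depend on the base. ∎
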